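\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[onehalfspacing]{setspace}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\LARGE All-Pay versus First-Price Auctions with Symmetric,\\[2pt]
Financially Constrained Buyers:\\[6pt] A Sharp Factor of Two}

\bigskip

Claude. Autonomous unpublished manuscript
\end{center}

\section{Introduction}

This paper asks how far the revenue advantage of the all-pay auction extends when buyers are short of funds. \citet{CG96} and \citet{S24} establish the advantage for buyers who share one valuation and face hard budgets. We let buyers draw bounded private valuations and private convex costs of paying, independently from a common distribution, and we compare symmetric equilibria.

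First, we show that the advantage over the first-price auction can be reversed, either by credit at any positive interest rate or by differences in valuations under hard budgets. Second, and mainly, we determine how large the reversal can be. For every such distribution and every number of buyers, the all-pay auction earns at least one half of the first-price revenue, with no reserve prices or with suitably matched ones. One half is best possible, even if the all-pay seller chooses his reserve optimally. Against the second-price auction, without reserves, the guarantee is three quarters, which is sharp for two buyers. We close with the implications for sellers who compete for customers.

\section{Model}

\emph{Environment.} A seller has one unit of a good, which is worth nothing to him. A buyer's type consists of a valuation $v\in(0,\bar v]$ and a cost function $C:[0,\infty)\to[0,\infty]$. The function $C$ is convex and lower semicontinuous, with $C(0)=0$ and $C(x)\ge x$. A buyer who pays $x$ gets $v-C(x)$ if he wins and $-C(x)$ if he loses. This way of modeling financial constraints follows \citet{CG98}. There are two leading cases.
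\begin{itemize}
\item A \emph{hard budget} $b\in[0,\infty]$: $C(x)=x$ for $x\le b$, and $C(x)=\infty$ otherwise.
\item \emph{Cash and credit}: $C(x)=x+i(x-b)^+$, where $b$ is cash and $i$ is the interest rate, possibly with a spending limit beyond which $C=\infty$.
\end{itemize}
Types are private and are drawn independently from one distribution. Apart from measurability we place no condition on it. It may have atoms, and a buyer's valuation may depend on his finances in any way. We divide payoffs by $v$, so that the good is worth $1$ and a payment $x$ costs $c(x)=C(x)/v$.

The format is first-price ($fp$), second-price ($sp$) or all-pay ($ap$). Given a reserve $r\ge0$, each buyer abstains or submits a sealed bid of at least $r$. The highest bid wins, and ties are broken uniformly. In the second-price auction buyers use the weakly dominant bid $m=\max\{x:c(x)\le1\}$, abstaining if $m<r$. In the other two formats, \emph{equilibrium} means a symmetric Bayesian equilibrium, possibly mixed. Our bounds apply to all equilibria. We do not address existence in general, but we construct the equilibria needed in the examples.

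\emph{Demand Distribution.} The number of buyers is either a known $n\ge2$, or is Poisson with mean $\lambda>0$ and unobserved. We treat the two specifications together by writing
\begin{equation*}
\big(N,q(t)\big)=\big(n,\,t^{n-1}\big)\qquad\text{or}\qquad\big(N,q(t)\big)=\big(\lambda,\,e^{-\lambda(1-t)}\big).
\end{equation*}
In both cases $q$ is strictly increasing, convex and log-concave on $[0,1]$, and $q(1)=1$.

Order the actions by placing abstention at the bottom, and order equal actions by a uniform tie-breaking draw. A buyer's \emph{rank} $t$ is his quantile in this order. It is uniform on $[0,1]$, and a bidder of rank $t$ wins with probability $q(t)$. Thus, if actions have cdf $G$, a bid $x$ wins with probability equal to the average of $q$ over $[G(x-),G(x)]$.

\section{Auctions}

Write $G$ and $Q$ for the action cdf and the winning probability in the all-pay auction, and $F$ and $R$ for their first-price counterparts. Let $p(t)$ and $\hat\beta(t)$ be the all-pay and first-price bids at rank $t$, set to zero at ranks that abstain. Expected revenues are
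\begin{equation*}
\Pi_{ap}=N\int_0^1p(t)\,dt\qquad\text{and}\qquad\Pi_{fp}=N\int_0^1\hat\beta(t)q(t)\,dt .
\end{equation*}
A small example shows that the all-pay format can come last.

\begin{remark}\label{rem}
Two buyers value the good at $1$ and can borrow without limit at rate $i>0$. Their cash is uniform on $[0,\bar b]$, where $\frac1{1+i}<\bar b<\frac3{3+2i}$, and there is no reserve. The unique all-pay equilibrium earns $\bar b$. The second-price auction, and an equilibrium of the first-price auction, earn $\frac{1+i\bar b/3}{1+i}>\bar b$.
\end{remark}

To see why, suppose that the rival bids his cash in the all-pay auction. On $[0,\bar b]$ an extra dollar raises the chance of winning by $1/\bar b$, which lies strictly between $1$ and $1+i$. Bidding one's cash is therefore the only best reply, and Lemma \ref{lem:mono} in the Appendix gives uniqueness. In the other formats a winner who pays $x$ gets at most $(1+i)(m-x)$, where $m=\frac{1+ib}{1+i}$, with equality if $x\ge b$. The usual first-price bid for the valuation $m$ is $\frac{1+ib/2}{1+i}\ge b$, so it remains optimal, and both formats earn the expected lower value of $m$. Here a buyer will borrow to pay for a good that he has won, but not to improve his odds in the all-pay auction.

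Our main result identifies the largest possible loss.

\begin{theorem}\label{thm}
Fix either demand specification.

(i) Take any type distribution and any equilibrium of the first-price auction with reserve $r\ge0$. Let $s_0$ be the probability that a buyer abstains in it. Then every equilibrium of the all-pay auction with reserve $rq(s_0)$ satisfies
\begin{equation*}
\Pi_{ap}\ge\tfrac12\,\Pi_{fp}.
\end{equation*}
In particular, the inequality holds when neither auction has a reserve.

(ii) For every $\alpha>\frac12$ there is a distribution of cash and credit types with spending limits, all with the same valuation, for which the following holds. Without reserves, each of the two auctions has a unique equilibrium. If $\Pi_{fp}$ is the resulting first-price revenue, then $\Pi_{ap}<\alpha\Pi_{fp}$ in every equilibrium of the all-pay auction, whatever its reserve.
\end{theorem}

The difficulty is that the two formats may rank the same buyers in entirely different orders, and neither equilibrium is available in closed form. The proof rests on a counting fact: for any rank, some type is placed roughly at or below it by the all-pay auction and at or above it by the first-price auction. This type does not wish to bid more in the former, so all-pay bids must climb quickly. He does not wish to bid less in the latter, so first-price bids cannot climb too quickly. Loosely speaking, over the ranks that he crosses, first-price payments fit inside a rectangle and all-pay payments cover a triangle of half its area. An induction handles the overlaps between such ranges.

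The example for part (ii) makes the reordering nearly complete. Funded buyers are rare and credit is expensive, and within each group those with less cash have higher spending limits. Without reserves, everyone spends only his cash in the all-pay auction, while everyone bids his limit in the first-price auction.

Earlier results in favor of the all-pay format impose more structure. \citet{CG96} and \citet{S24} assume a common valuation, with continuous and two-point hard budgets respectively. \citet{LR96} assume a common budget. In \citet{BR16} buyers raise funds before the auction and differ only in their valuations. \citet{PV14} derive an optimal modified all-pay auction under regularity conditions, and \citet{KL14} characterize continuous all-pay equilibria with private budgets. For arbitrary types, \citet{CG06} rank the first-price auction above the second-price auction. We know of no earlier bound for the all-pay format at that level of generality.

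From \citet{CG98,CG06} we borrow the device of comparing a constrained buyer with a fictitious unconstrained one. A factor of two also appears in the study of all-pay auctions without financial constraints: under complete information in \citet{BKV96} and \citet{CST15}, and in the revenue covering argument of \citet{HHT14}. Those results address asymmetric bidders with linear costs. For i.i.d.\ bidders with linear costs the formats are revenue equivalent.

The second-price auction has less room to get ahead.

\begin{proposition}\label{prop:sp}
Suppose there are no reserves. For every type distribution and every all-pay equilibrium, $\Pi_{sp}\le\kappa\,\Pi_{ap}$, where
\begin{equation*}
\kappa=1+\sup_{q(0)\le u<1}\frac{\int_0^1[(q(t)-u)^+]^2\,dt}{2\int_0^1(q(t)-u)^+\,dt}\le\frac43 .
\end{equation*}
For each demand specification, no smaller constant works. If $n=2$ then $\kappa=\frac43$.
\end{proposition}

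The reversals so far use credit. Removing it restores only one of the two familiar comparisons.

\begin{proposition}\label{prop:hard}
Fix either demand specification. Suppose that budgets are hard and there are no reserves.

(i) For every joint distribution of valuations and budgets, and every all-pay equilibrium, $\Pi_{ap}\ge\Pi_{sp}$.

(ii) There is a distribution, with valuations independent of budgets, under which the first-price and all-pay auctions both have equilibria and $\Pi_{fp}>\Pi_{ap}$ whichever of them are played.
\end{proposition}

Part (ii) shows that the common valuation in \citet{CG96} and \citet{S24} cannot simply be dropped. In the example, the budgets of some high-valuation buyers lie in a narrow range. All-pay bids are dense enough there to absorb these buyers with no change in the bid distribution. First-price bids are sparser, so the same buyers crowd one another and push bids up.

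\section{Competitive Search}

In \citet{S24} buyers reach a store at a Poisson rate and see how many have come. A lone buyer faces a posted price, and two or more hold an auction without a reserve. Fix the arrival rate, the type distribution and the posted price. Applying Theorem \ref{thm} and Proposition \ref{prop:sp} to each $n\ge2$ and averaging shows that $\Pi_{fp}\le2\Pi_{ap}$ and $\Pi_{sp}\le\frac43\Pi_{ap}$ under this timing as well.

In that paper, revenue dominance at given arrival rates is what drives sellers to the all-pay format. One may therefore ask whether they abandon it when the dominance fails. They need not. Suppose that the number of visitors is Poisson and unobserved, and let $\Omega\ge0$ assign a market utility to each type. A store's arrival rate, type distribution and bidding equilibrium are \emph{consistent} with $\Omega$ if no type could earn more than its market utility there, and almost every visitor earns exactly that amount.

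\begin{proposition}\label{prop:search}
Suppose that every type's cost function is finite everywhere, and that buyers do not observe the number of visitors. Consider two stores that are consistent with the same $\Omega$. If one runs an all-pay auction without a reserve, and the other runs any of the three formats with any reserve, then the first earns at least as much as the second.
\end{proposition}

\textbf{Proof of Proposition \ref{prop:search}}. Finite convex costs are continuous. All-pay bids therefore have no atoms, since a slightly higher bid would beat the tie. In the other formats a buyer ties with positive probability only at a bid that costs exactly $1$. So in every format a buyer's payoff does not depend on his tie-breaking draw.

Index the bidders at each store by $z=q(t)$, which they occupy with intensity $dz/z$. Let $\lambda$ be the arrival rate at the first store. Nobody abstains there, and its revenue is $\int_{e^{-\lambda}}^1P(z)\,dz/z$, where $P(z)=\sup\{x:Q(x)\le z\}$. Take a bidder at the second store with index $z$ and expected payment $x$. Consistency and Jensen's inequality give
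\begin{equation*}
Q(x)-c(x)\le\Omega\le z-c(x).
\end{equation*}
Hence $z\ge Q(x)\ge e^{-\lambda}$ and $x\le P(z)$. Integrating over $z$ gives the result. $\blacksquare$

In words, a sure payment is the cheapest way for a buyer to deliver a given expected revenue, and a seller who must match market utilities keeps the saving. The zero reserve parallels \citet{M93}. In the example of step 3C in the Appendix, with Poisson demand, $t_0=0$ and small $\varepsilon$, no seller gains by leaving the all-pay format. Yet all of them would earn more if they all ran second-price auctions without reserves.

\section{Conclusion}

With i.i.d.\ private valuations and convex financing costs, the all-pay auction need not raise more than the first-price or second-price auction. In symmetric equilibrium without reserves it does secure one half of the revenue of the former and three quarters of that of the latter, and neither constant can be raised in general. No constant works for all $n$ in the other direction: if everyone has valuation $1$ and hard budget $b<1/n$, the all-pay auction collects $nb$ and the other formats collect $b$. We have not determined the worst ratio $\Pi_{fp}/\Pi_{ap}$ for hard budgets alone. Our results place it in $(1,2]$.

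\pagebreak

\section{Appendix}

We begin with two facts about the all-pay auction. Note that without a reserve almost nobody abstains, since otherwise a zero bid would win with positive probability.

\begin{lemma}\label{lem:line}
Suppose that the bid $a$ is optimal for a buyer in an all-pay equilibrium. Let $\beta>a$ and $w>0$ satisfy $c(x)-c(a)\le(x-a)/w$ on $[a,\beta]$. Then
\begin{equation*}
p(t)\ge\min\big\{\beta,\ a+w[q(t)-q(G(a-))]\big\}\qquad\text{for all }t\in(G(a-),1).
\end{equation*}
\end{lemma}

\textbf{Proof of Lemma \ref{lem:line}}. Optimality gives $Q(x)-Q(a)\le(x-a)/w$ on $[a,\beta]$. Letting $x\downarrow a$ yields $q(G(a))\le Q(a)$, so $G$ has no atom at $a$ and $Q(a)=q(G(a-))$. Take $t>G(a-)$, so that $p(t)\ge a$. If $p(t)<\beta$, every $x\in(p(t),\beta]$ has $Q(x)\ge q(t)$. Now let $x\downarrow p(t)$. $\blacksquare$

\medskip

The second fact says that the all-pay auction is a stable game in the sense of \citet{HS09}.

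\begin{lemma}\label{lem:mono}
Let $X$ and $\tilde X$ be random bids. Let $Q$ and $\tilde Q$ be the winning probabilities against their distributions, computed from any continuous, increasing and convex $q$. Then
\begin{equation}
\mathbb E[Q(X)-Q(\tilde X)]\le\mathbb E[\tilde Q(X)-\tilde Q(\tilde X)].\label{mono}
\end{equation}
Consequently, given two equilibria of the all-pay auction without a reserve, the bids of each are almost surely best replies to the other. In particular, if almost every type has a unique best reply in one such equilibrium, there is no other.
\end{lemma}

\textbf{Proof of Lemma \ref{lem:mono}}. We have $\mathbb EQ(X)=\mathbb E\tilde Q(\tilde X)=\int_0^1q$. So we need $\mathbb EQ(\tilde X)+\mathbb E\tilde Q(X)\ge2\int_0^1q$. This is linear in $q$ and holds with equality for constants, so it suffices to take $q(t)=(t-u)^+$.

Draw $X$ and $\tilde X$ independently, with tie-breaking draws, and let $t$ and $\tilde t$ be their ranks in their own distributions. Then $\mathbb EQ(\tilde X)=\Pr(t>u,\ \tilde X\text{ beats }X)$ and $\mathbb E\tilde Q(X)=\Pr(\tilde t>u,\ X\text{ beats }\tilde X)$. The sum is at least $\Pr(t>u,\ \tilde t>u)=(1-u)^2=2\int_0^1q$.

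Now let $X$ and $\tilde X$ be the bids of the same random type in two equilibria. Optimality gives, almost surely,
\begin{equation*}
Q(X)-Q(\tilde X)\ge c(X)-c(\tilde X)\ge\tilde Q(X)-\tilde Q(\tilde X).
\end{equation*}
By (\ref{mono}), both inequalities are almost surely equalities. $\blacksquare$

\bigskip

\noindent\textbf{Proof of Theorem \ref{thm}}.

\begin{itemize}
\item \textbf{Part (i)}: The guarantee.
\end{itemize}

1A. We may assume $s_0<1$. Draw one type and let him play both equilibria, and call the outcome a \emph{pair}. Discard the null set of pairs in which an action is not optimal, or in which a first-price bid is made that never wins. Every remaining first-price bid $\beta$ satisfies $c(\beta)\le1$, and hence $r\le\beta\le\bar v$.

Let $t_0$ be the probability of abstention in the all-pay auction. We claim that $t_0\le s_0$. Otherwise some pair abstains there but bids in the first-price auction. For him $c(rq(s_0))\le q(s_0)c(r)\le q(s_0)<q(t_0)$. Bidding the all-pay reserve would then be strictly profitable, a contradiction.

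1B. To each pair with a first-price bid $\beta$ we attach the rank $s=F(\beta)$ and a rank $\underline t$, defined as follows.

If he abstains in the all-pay auction, put $\underline t=0$. Then $Q(x)\le c(x)\le x/\beta$ for admissible bids $x\in(0,\beta]$. Letting $x\downarrow p(t)$ whenever $p(t)<\beta$ shows that
\begin{equation}
p(t)\ge\beta q(t)\qquad\text{for }t\in(s_0,1).\label{abst}
\end{equation}

If he bids $a$ in the all-pay auction, put $\underline t=G(a-)$. When $\beta\le a$, put $w=0$. When $\beta>a$, define $w>0$ by $c(\beta)-c(a)=(\beta-a)/w$, and let $y=a+w$. Since $c(\beta)\le1$, we have $y\ge\beta$. By convexity $c(x)\le c(a)+(x-a)/w$ on $[a,\beta]$, so Lemma \ref{lem:line} applies. Moreover, for admissible $x\in[a,\beta]$, optimality of $\beta$ gives
\begin{equation*}
R(\beta)\Big(\frac{y-\beta}w-c(a)\Big)\ge R(x)\Big(\frac{y-x}w-c(a)\Big).
\end{equation*}
As $R(\beta)\ge R(x)$, it follows that $R(\beta)(y-\beta)\ge R(x)(y-x)$. Taking limits from the right in $x$, and using $R(\beta)\le q(s)$, we get
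\begin{equation}
q(s)(y-\beta)\ge q(F(x))(y-x)\qquad\text{for }\max\{a,r\}\le x<\beta.\label{down}
\end{equation}

1C. Fix an integer $M\ge3$. Let $\delta=(1-s_0)/M$ and $u_l=s_0+l\delta$. For every $u$, the event $\underline t\le u$ has probability at least $u$, and the event $s<u$ has probability at most $u$. (Here $\underline t$ is defined in the same way, and $s=s_0$, for pairs that abstain in the first-price auction.) So for each $l=1,\dots,M-1$ we can select a pair with $s\ge u_l$ and $\underline t\le u_{l+1}$. For this pair define
\begin{equation*}
\underline s=\max\{s_0,\underline t-2\delta\}\le u_{l-1},\qquad\rho=q(\underline s),\qquad L(z)=a+w(z-\rho).
\end{equation*}
If he abstains in the all-pay auction, put $L(z)=\beta z$ instead.

Let $\tilde p(t)=p(t+2\delta)$ for $t<1-2\delta$, and $\tilde p(t)=\bar v$ otherwise. Each selected pair satisfies
\begin{align}
\tilde p(t)&\ge\min\{\beta,L(q(t))\}&&\text{for }t\in(\underline s,1),\label{above}\\
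\tilde p(t)&\le a&&\text{for }t\in(s_0,\underline s).\label{below}
\end{align}
Inequality (\ref{above}) is clear if $t\ge1-2\delta$ or $w=0$, and it follows from (\ref{abst}) for an abstainer. Otherwise it follows from Lemma \ref{lem:line}, because $\underline t\le\underline s+2\delta$ and convexity give $q(t+2\delta)-q(\underline t)\ge q(t)-\rho$. In (\ref{below}) we have $t+2\delta<G(a-)$; for an abstainer the interval is empty.

1D. We now form a chain, starting from $s_0$. Given $s_{k-1}<1-\delta$, let pair $k$ have the largest $s$ among the selected pairs with $\underline s\le s_{k-1}$, and attach the subscript $k$ to its data. If $u_{l-1}\le s_{k-1}<u_l$, the pair selected for $l$ is eligible, so $s_k\ge u_l>s_{k-1}$. The chain therefore stops at some $s_K\ge1-\delta$. For $k\ge2$ we have $\underline s_k>s_{k-2}$, since otherwise pair $k$ would have been preferred to pair $k-1$ one step earlier.

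Put $\beta_0=r$ and $q_k=q(s_k)$. Let $h_k=2q_{k-1}q_k/(q_{k-1}+q_k)$ be the harmonic mean of $q_{k-1}$ and $q_k$, so that $\rho_k\le q_{k-1}\le h_k\le q_k$. We prove by induction on $k\ge1$ that
\begin{equation}
2L_k(z)\ge\beta_kz\qquad\text{for all }z\in[h_k,1].\label{inv}
\end{equation}

Drop the subscript $k$ from $a,w,y,\beta,\rho$ and $L$. The claim is clear for an abstainer. It is also clear if $\beta\le2a$, as $L(z)\ge a$. So let $\beta>2a$. Then $2w\ge2(\beta-a)>\beta$, so $2L(z)-\beta z$ is increasing. At $z=\rho$ it equals $2a-\beta\rho$. We may therefore assume that $\beta\rho>2a$, and it suffices to check (\ref{inv}) at $z=h_k$. Set $B=2a/\rho$, so that $2a\le B<\beta$.

1E. Let $j=k-1$ if $k=1$ or $\rho>h_{k-1}$, and let $j=k-2$ otherwise. We claim that
\begin{equation}
B\ge\beta_j\qquad\text{and}\qquad1-\frac{q_j}{q_k}\le2\Big(1-\frac\rho{h_k}\Big).\label{two}
\end{equation}

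Consider the first inequality. If $j=0$, then $\rho\le h_1\le2q_0$, while $a\ge rq_0$ because of the all-pay reserve. Hence $B\ge r$. If $j\ge1$, then $\rho>h_j$; when $j=k-2$ this is because $\underline s_k>s_{k-2}$. Take $t<\underline s_k$ with $q(t)>h_j$, so that $t>s_{j-1}\ge\underline s_j$. By (\ref{below}) for pair $k$, and by (\ref{above}) and (\ref{inv}) for pair $j$, we have $a\ge\tilde p(t)\ge\beta_jq(t)/2$. Letting $t\uparrow\underline s_k$ gives $B\ge\beta_j$.

Consider the second inequality. If $j=k-1$, it follows from $\rho/h_k\le q_{k-1}/h_k=\frac12(1+q_{k-1}/q_k)$. If $j=k-2$, then $0<\rho\le h_{k-1}$, so $q_{k-2}>0$ and
\begin{equation*}
2\Big(1-\frac\rho{h_k}\Big)\ge2h_{k-1}\Big(\frac1{h_{k-1}}-\frac1{h_k}\Big)=h_{k-1}\Big(\frac1{q_{k-2}}-\frac1{q_k}\Big)\ge1-\frac{q_{k-2}}{q_k}.
\end{equation*}

Since $B\ge\beta_j\ge r$, we may use (\ref{down}) at $x=B$, where $F(B)\ge s_j$. This gives $q_k(y-\beta)\ge q_j(y-B)$. Also $2(y-B)\le2w-B$, because $B\ge2a$. Together with (\ref{two}),
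\begin{equation*}
\beta-B\le(y-B)\Big(1-\frac{q_j}{q_k}\Big)\le(2w-B)\Big(1-\frac\rho{h_k}\Big).
\end{equation*}
Multiplying by $h_k$ and using $B\rho=2a$ yields $\beta h_k\le2a+2w(h_k-\rho)=2L(h_k)$. This completes the induction.

1F. Next we show that for each $k$,
\begin{equation}
\int_{s_{k-1}}^{s_k}\big[2\min\{\beta_k,L_k(q(t))\}-\beta_kq(t)\big]\,dt\ge0.\label{block}
\end{equation}
If $q_{k-1}=0$, then $h_k=0$ and the integrand is nonnegative by (\ref{inv}). Otherwise substitute $\zeta=1/q(t)$. The integral becomes $\int g(\zeta)\nu(\zeta)\,d\zeta$ over $[1/q_k,1/q_{k-1}]$, where
\begin{equation*}
g(\zeta)=2\min\{\beta_k\zeta,\ \zeta L_k(1/\zeta)\}-\beta_k\qquad\text{and}\qquad\nu=q^3/q' .
\end{equation*}
The weight $\nu$ equals $t^{2n-1}/(n-1)$ or $q^2/\lambda$, so it decreases in $\zeta$. The midpoint of the interval is $1/h_k$, and $g\ge0$ to its left by (\ref{inv}).

Let $\zeta<\zeta'$ be mirror images about the midpoint. We claim that $g(\zeta)+g(\zeta')\ge0$. If the first entry attains the minimum at one of the two points, then $g\ge\beta_k$ there, while $g\ge-\beta_k$ throughout the interval. If it attains the minimum at neither, the sum equals $2[2L_k(h_k)/h_k-\beta_k]\ge0$, since $\zeta L_k(1/\zeta)$ is affine. Therefore
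\begin{equation*}
g(\zeta)\nu(\zeta)+g(\zeta')\nu(\zeta')\ge[g(\zeta)+g(\zeta')]\,\nu(\zeta')\ge0,
\end{equation*}
which proves (\ref{block}).

1G. On $(s_{k-1},s_k]$ we have $\hat\beta(t)\le\beta_k$. Summing (\ref{block}) over $k$ and using (\ref{above}),
\begin{equation*}
\int_{s_0}^{1-\delta}\hat\beta(t)q(t)\,dt\le2\int_{s_0}^1\tilde p(t)\,dt\le2\int_0^1p(t)\,dt+4\delta\bar v .
\end{equation*}
Letting $M\to\infty$ gives $\Pi_{fp}\le2\Pi_{ap}$.

\begin{itemize}
\item \textbf{Part (ii)}: Sharpness.
\end{itemize}

2A. Fix an integer $J\ge1$ and $\gamma\in(0,\frac1{16}]$. Let $T_j=1-d\gamma^j$ for $j=0,\dots,J$, where $d\in(0,1)$ is so small that
\begin{equation}
q(T_0)\ge1-\gamma\qquad\text{and}\qquad q'(1)\le2q'(T_0).\label{flat}
\end{equation}
Call $(T_{j-1},T_j]$ \emph{layer} $j$, and call $(T_J,1]$ the \emph{top group}. Define a continuous function $b$ on $[T_0,1]$ by $b(T_0)=0$, $b(T_j)=\gamma^{-j}$ for $j\ge1$ and $b(1)=2\gamma^{-J}$, with $b(t)$ affine in $q(t)$ in between. Let $\Lambda$ be its largest slope with respect to $q$. Put $\hat t=(1+T_J)/2$, and choose $\eta\in(0,\frac12)$ with $(1+\eta)q(\hat t)<1$. Finally, $\varepsilon>0$ will be small given all of these, and $\varepsilon'=\varepsilon\Lambda$.

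Each buyer has an index $t$, uniform on $[0,1]$. If $t\le T_0$ he can pay nothing. Otherwise he is \emph{funded}, with cash $b(t)$ and spending limit $b(\tau)$, where $\tau$ is determined as follows. Let $m_j=T_j-\gamma(T_j-T_{j-1})$. If $t\in(T_{j-1},m_j)$, then with probability $1-\gamma$ he is a \emph{borrower} and
\begin{equation*}
\tau=m_j+\gamma(m_j-t)\in(m_j,T_j).
\end{equation*}
In all other cases $\tau=t$. We refer to the bid $b(\xi)$ as \emph{level} $\xi$. Its cost is infinite for $\xi>\tau$, and otherwise equals
\begin{equation*}
c_\xi=\varepsilon b(\xi)+(1+\eta)[q(\xi)-q(t)]^+ .
\end{equation*}
Since $q$ is affine in $b$ on $[t,\tau]$, this is a cash and credit type with valuation $1/\varepsilon$. Note that $\varepsilon b(\xi)\le\varepsilon'$, and that $c_\tau<1$ for small $\varepsilon$.

2B. Let $H$ be the cdf of $\tau$, where $\tau=T_0$ for unfunded buyers. It is continuous on $[T_0,1]$, with $H(T_0)=T_0$ and $H(\xi)\le\xi$. Take a funded type and a level $\xi<\tau$, and let $\Delta=H(\tau)-H(\xi)\le\tau-T_0$. Let $\bar t=\hat t$ for a borrower, and $\bar t=1$ otherwise. We claim that, for small $\varepsilon$,
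\begin{equation}
q(t^*)(1-c_\tau)>q(t^*-\Delta)(1-c_\xi)\qquad\text{for all }t^*\in[T_0+\Delta,\bar t].\label{key}
\end{equation}
This is equivalent to $[1-q(t^*-\Delta)/q(t^*)](1-c_\xi)>c_\tau-c_\xi$. By log-concavity the bracket is smallest at $t^*=\bar t$. By convexity and $\bar t\ge\tau$, it then suffices to show that
\begin{equation}
\frac{q(\tau)-q(\tau-\Delta)}{q(\bar t)}\,(1-c_\xi)>c_\tau-c_\xi .\label{key2}
\end{equation}
Take $\varepsilon$ so small that $\varepsilon'\le\frac14$, that $(1-\varepsilon')/q(\hat t)>1+\eta+\varepsilon'$, and that $(1-\varepsilon')\gamma/2>\varepsilon'$.

Suppose first that $\xi\le t$. All buyers with an index in $(t,\tau)$ have their limit level in $(\xi,\tau]$. So does a fraction at least $\gamma$ of those with an index in $(\xi,t)$. Thus $\Delta\ge\tau-t+\gamma(t-\xi)$. Using (\ref{flat}),
\begin{align*}
q(\tau)-q(\tau-\Delta)&\ge[q(\tau)-q(t)]+\tfrac\gamma2[q(t)-q(\xi)],\\
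c_\tau-c_\xi&\le(1+\eta+\varepsilon')[q(\tau)-q(t)]+\varepsilon'[q(t)-q(\xi)].
\end{align*}
Since $1-c_\xi\ge1-\varepsilon'$, and $\tau=t$ unless the buyer is a borrower, (\ref{key2}) follows.

Suppose next that $t<\xi<\tau$, so the buyer is a borrower in some layer $j$. All buyers with an index in $(\xi,\tau)$ have their limit level in $(\xi,\tau]$. So do the borrowers with an index in $(t,\xi)$ if $\xi\le m_j$, and those with an index in $(t,t+(\tau-\xi)/\gamma)\subset(t,m_j)$ if $\xi>m_j$. Thus
\begin{equation*}
\Delta\ge\tau-\xi+(1-\gamma)\min\{\xi-t,\ \tau-\xi\}.
\end{equation*}
Write $A_1=q(\xi)-q(t)$ and $A_2=q(\tau)-q(\xi)$. Both are at most $\frac1{16}$. By (\ref{flat}),
\begin{equation*}
q(\tau)-q(\tau-\Delta)\ge A_2+\tfrac14\min\{A_1,A_2\}\ge A_2(1+4A_1).
\end{equation*}
Also $1-c_\xi\ge(1-\varepsilon')(1-2A_1)$ and $(1+4A_1)(1-2A_1)\ge1$. So the left side of (\ref{key2}) is at least $(1-\varepsilon')A_2/q(\hat t)$, while the right side is at most $(1+\eta+\varepsilon')A_2$. This proves (\ref{key}).

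2C. Consider the first-price auction without a reserve. Applying (\ref{key}) with $t^*=H(\tau)$ shows that it is an equilibrium for everyone to bid his limit.

Now take any equilibrium, and write its cdf $F$ as a function of the level. Funded buyers do not abstain, as a small bid earns a positive payoff. Their bids have no atom: their limits are atomless, so almost all of those at an atom could profitably bid slightly more. Hence $F$ is continuous on $[T_0,1]$ and $F(T_0)=T_0$.

We also have $F(T_J)\le\hat t$. Otherwise members of the top group, of mass greater than $\mu=(1-T_J)/2$, bid at levels up to $T_J$. A positive mass of them then bid at levels $\xi$ with $F(\xi)\le F(T_J)-\mu/2$. Moving to level $T_J$ raises their chance of winning by at least $q'(T_0)\mu/2$ and costs at most $\varepsilon'$. For small $\varepsilon$ this is a contradiction.

Let $D=F-H$. Suppose that a funded buyer bids a level $\xi<\tau$ with $D(\xi)\le D(\tau)$. Then $F(\xi)\le F(\tau)-\Delta$, and (\ref{key}) with $t^*=F(\tau)\le\bar t$ shows that he strictly prefers level $\tau$. So almost every buyer who bids below his limit has $D(\xi)>D(\tau)$. But $D$ is continuous, has bounded variation and vanishes at $T_0$ and $1$. The integral of $D(\xi)-D(\tau)$ over funded buyers is therefore
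\begin{equation*}
\int_{T_0}^1D\,dF-\int_{T_0}^1D\,dH=\int_{T_0}^1D\,dD=0 .
\end{equation*}
It follows that almost everyone bids his limit, and the equilibrium is unique.

The borrowers in layer $j$ have mass $(1-\gamma)^3d\gamma^{j-1}$. By (\ref{flat}), each bids at least $b(m_j)\ge(1-2\gamma)\gamma^{-j}$ and wins with probability at least $1-\gamma$. Hence
\begin{equation}
\Pi_{fp}\ge N(1-\gamma)^4(1-2\gamma)\,Jd/\gamma .\label{fp}
\end{equation}

2D. Turn to the all-pay auction. Without a reserve, if everyone bids his cash, level $\xi>T_0$ wins with probability $q(\xi)$. Since $\varepsilon'<1$ and $\eta>0$, cash is then each buyer's unique best reply. By Lemma \ref{lem:mono} this is the unique equilibrium.

The function $b$ is convex on each layer, so its integral over layer $j$ is at most $\frac12(T_j-T_{j-1})(\gamma^{-j}+\gamma^{1-j})\le d/(2\gamma)$. Its integral over the top group is at most $2d\le d/(2\gamma)$. Mean cash is thus at most $(J+1)d/(2\gamma)$.

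2E. Now take any reserve $r$ and any all-pay equilibrium. If $r>b(T_J)$, only the top group can bid, and its members pay at most their cash. Otherwise let $j\ge0$ be the least index with $r\le b(T_j)$. Layers below $j$ cannot afford the reserve. Layer $j$, if $j\ge1$, contributes at most $(T_j-T_{j-1})\gamma^{-j}\le d/\gamma$ to a buyer's expected payment.

It remains to bound the payments of buyers with $t>T_j$, and we condition on this event. Let $X$ be the equilibrium action, with abstention treated as a costless bid below all others, and let $\tilde X=b(t)$. Let $Q_1$ and $Q_2$ be the winning probabilities against $X$ and $\tilde X$, computed from the convex function $u\mapsto q(T_j+(1-T_j)u)$. These ignore all rivals with $t\le T_j$, who never bid above $b(T_j)$. So the true winning probability is at most $Q_1$ at $X$, and equals $Q_1$ at the admissible bid $\tilde X$.

Let $Y=q(\xi)-q(t)$ if $X$ is a level $\xi>t$, and $Y=0$ otherwise. Then optimality and (\ref{mono}) give
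\begin{align*}
(1+\eta)\mathbb EY-\varepsilon'&\le\mathbb E[c(X)-c(\tilde X)]\le\mathbb E[Q_1(X)-Q_1(\tilde X)]\\
&\le\mathbb E[Q_2(X)-Q_2(\tilde X)]\le\mathbb EY .
\end{align*}
The expected payment in excess of cash is thus at most $\Lambda\,\mathbb EY\le\Lambda\varepsilon'/\eta$, which is below $d/(2\gamma)$ for small $\varepsilon$. Adding up, $\Pi_{ap}\le N(J+4)d/(2\gamma)$ for every reserve and every equilibrium. By (\ref{fp}),
\begin{equation*}
\frac{\Pi_{ap}}{\Pi_{fp}}\le\frac{J+4}{2J(1-\gamma)^4(1-2\gamma)} .
\end{equation*}
This is below $\alpha$ when $J$ is large and $\gamma$ is small. $\blacksquare$

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop:sp}}.

3A. Set $p(0)=0$. Let $\check P$ be the largest convex function on $[q(0),1)$ such that $\check P(q(t))\le p(t)$ for all $t<1$. It is nonnegative and vanishes at $q(0)$. Let $\varphi$ be its right derivative, and write $\check p(t)=\check P(q(t))$.

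We use the following observation. Suppose that a line through $(\rho,\check P(\rho))$ lies weakly below all the points $(q(t),p(t))$ with $q(t)>\rho$. Then its slope is at most $\varphi(\rho)$. Otherwise the maximum of the line and $\check P$ would be a larger admissible convex function.

Take a buyer with all-pay bid $a=p(t)$ and second-price bid $m>a$. Let $\rho=q(G(a-))\le q(t)$, so that $\check P(\rho)\le a$. As $c(m)\le1$, Lemma \ref{lem:line} applies with $\beta=m$ and $w=m-a$. It gives $p(t')\ge a+(m-a)(q(t')-\rho)$ whenever $q(t')>\rho$. By the observation, $m-a\le\varphi(\rho)$. Hence $m\le p(t)+\varphi(q(t))$, and this is trivially true also when $m\le a$.

3B. The last bound is nondecreasing in $t$. The second-highest all-pay rank has density $N\omega(t)$, where $\omega(t)=q'(t)(1-t)$; with fewer than two buyers the second-price revenue is zero. Convexity of $q$ gives $\omega\le1$, and Fubini's theorem gives $\int\omega\,\varphi(q)=\int\check p$. Therefore
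\begin{equation*}
\frac{\Pi_{sp}}N\le\int_0^1\omega p+\int_0^1\check p\le\int_0^1p+\int_0^1\omega\check p,
\end{equation*}
where the second step uses $(1-\omega)(p-\check p)\ge0$. The function $\check p$ is a nonnegative mixture of the functions $f_u=(q-u)^+$ with $u\in[q(0),1)$. Integration by parts gives $\int\omega f_u=\frac12\int f_u^2\le(\kappa-1)\int f_u$. So $\int\omega\check p\le(\kappa-1)\int p$, which proves the bound.

To see that $\kappa\le\frac43$, let $S(y)$ be the measure of $\{f_u>y\}$. Then $\int f_u=\int_0^1S(y)\,dy$ and $\int f_u^2=\int_0^12yS(y)\,dy$. The function $S$ is convex and nonincreasing, with $S(1)=0$, so it is a nonnegative mixture of the functions $(k-y)^+$ with $0<k\le1$. For each of these the second integral is $2k/3$ times the first. Hence $\kappa\le\frac43$. For $n=2$, the choice $u=0$ gives equality.

3C. For sharpness, let $u=q(t_0)$ with $t_0\in[0,1)$, and give each buyer a uniform index $t$. Buyers with $t<t_0$ can pay nothing. The others have $c(x)=\varepsilon x+(x-f_u(t))^+$, where $0<\varepsilon<1$.

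If all bid their cash $f_u(t)$ in the all-pay auction, then $Q(x)=\min\{u+x,1\}$ for $x>0$, and cash is the unique best reply. By Lemma \ref{lem:mono} this is the only equilibrium, and $\Pi_{ap}=N\int f_u$. The second-price bid of a buyer with $t\ge t_0$ is $(1+f_u(t))/(1+\varepsilon)$. Since $\int_{t_0}^1\omega=\int f_u$,
\begin{equation*}
\Pi_{sp}=\frac N{1+\varepsilon}\Big(\int_0^1f_u+\frac12\int_0^1f_u^2\Big).
\end{equation*}
Let $\varepsilon\to0$ and take the supremum over $u$. $\blacksquare$

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop:hard}}.

4A. For part (i), keep the notation of 3A. Now $m=\min\{v,b\}$, and we claim that $m\le\varphi(\rho)$ for almost every buyer. If $\check P(\rho)>m\rho$, this follows from convexity and $\check P(q(0))=0$. Otherwise the line $\ell(z)=\check P(\rho)+m(z-\rho)$ satisfies $\ell(z)\le m$ for $z\le1$. Take $t'$ with $q(t')>\rho$. If $m\le a$, then $p(t')\ge a\ge\ell(q(t'))$. If $m>a$, Lemma \ref{lem:line} with $\beta=m$ and $w=v\ge m$ also gives $p(t')\ge\ell(q(t'))$. The observation in 3A proves the claim. As in 3B, $\Pi_{sp}\le N\int\omega\,\varphi(q)=N\int\check p\le\Pi_{ap}$.

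4B. For part (ii), let $u=q(\frac12)$. For small $x\ge0$ define
\begin{equation}
G_0(x)=q^{-1}(u+x)\qquad\text{and}\qquad F_0(x)=q^{-1}\Big(\frac u{1-x}\Big).\label{bench}
\end{equation}
As $u<1$, we have $F_0'<G_0'$ on some interval $[0,\bar x]$ with $0<\bar x<q(\frac34)-u$. Choose $0<x_0<x_1<\bar x$ so close together that $\mu=F_0(x_1)-F_0(x_0)$ satisfies $2\mu<F_0(x_0)-\frac12$. On $[x_0,x_1]$ let
\begin{equation*}
f(x)=F_0'(x)+\varepsilon(2x-x_0-x_1)\qquad\text{and}\qquad F_1(x)=F_0(x_0)+\int_{x_0}^xf,
\end{equation*}
where $\varepsilon>0$ is so small that $0<f<G_0'$. Then $F_1\le F_0$, with equality at both ends. Choose $V>1$ so large that $(V-x)q(F_1(x))$ is strictly increasing on $[x_0,x_1]$.

Valuations are $1$ or $V$ with equal probability. Independently, the budget is zero with probability $\frac12$. With probability $2\mu$ the buyer is \emph{poor}, and these budgets have density $2f$ on $[x_0,x_1]$. Otherwise the buyer is \emph{rich} and his budget is infinite. The rich buyers with valuation $V$ have mass $\frac14-\mu$.

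Put $t_1=\frac34+\mu$ and $U=(V-1)q(t_1)+u$. Use (\ref{bench}) until the cdfs reach $t_1$. Continue them by $q(G_0(x))=(U+x)/V$ and $q(F_0(x))=U/(V-x)$ until they reach $1$. Under $G_0$ in the all-pay auction, and under $F_0$ in the first-price auction, the expected payment at rank $t$ is $q(t)-u$ on $(\frac12,t_1)$ and $Vq(t)-U$ on $(t_1,1)$. So the two cdfs yield the same revenue $\Pi_0$.

In any equilibrium of either auction, buyers with a positive budget earn a positive payoff. Their bids have no atom, by the argument in 2C. The winning probability is therefore continuous on $(0,\infty)$ and tends to $u$ as the bid falls to zero.

4C. The cdf $G_0$ arises in an all-pay equilibrium. Poor buyers with valuation $V$ bid their budgets. Poor buyers with valuation $1$ randomize on $(0,x_0)$ with density proportional to $G_0'$. Rich buyers with valuation $1$ supply the remaining density up to rank $t_1$; it is positive because $f<G_0'$ and $\mu<G_0(x_0)-\frac12$. Rich buyers with valuation $V$ fill the higher ranks. These bids are optimal: the payoff of valuation $1$ is constant up to rank $t_1$ and then falls, while that of valuation $V$ rises up to rank $t_1$ and is then constant on the support.

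By Lemma \ref{lem:mono}, the bids of the rich are best replies in any other equilibrium. So there $Q(x)-x$ is constant on the lower part of the support of $G_0$, and $VQ(x)-x$ is constant on the upper part. Continuity and $Q(0+)=u$ force $G=G_0$. Hence $\Pi_{ap}=\Pi_0$ in every equilibrium.

4D. The cdf that equals $F_1$ on $[x_0,x_1]$ and $F_0$ elsewhere arises in a first-price equilibrium. Poor buyers with valuation $V$ bid their budgets. Buyers with valuation $1$ fill the remaining ranks up to $t_1$, with the poor among them bidding below $x_0$. Rich buyers with valuation $V$ fill the higher ranks. Valuation $1$ earns $u$ at its assigned bids and no more elsewhere. The payoff of valuation $V$ rises up to rank $t_1$ and is then constant on the support.

4E. Take any first-price equilibrium, and extend $R$ continuously to zero. We claim that $(1-x)R(x)\le u$ for all $x$. If not, let $x^*>0$ be the smallest maximizer of this function. Both valuations strictly prefer $x^*$ to every lower bid, so only buyers with budgets below $x^*$ bid less. If $x^*\le x_0$, this gives $R(x^*)=u$. If $x^*>x_0$, it gives $R(x^*)\le q(\frac12+2\mu)<u/(1-x_0)$. In both cases $(1-x^*)R(x^*)<u$, a contradiction.

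Next let $x^{**}$ be the smallest maximizer of $(V-x)R(x)$. Rich buyers with valuation $V$ bid at least $x^{**}$, so $R(x^{**})\le q(t_1)$. Hence for all $x$,
\begin{equation*}
(V-x)R(x)\le(V-1)R(x^{**})+(1-x^{**})R(x^{**})\le U .
\end{equation*}
The two bounds show that $F\le F_0$.

If $F=F_0$, poor buyers with valuation $V$ would strictly prefer to bid their budgets, which requires $F_0'\ge f$ on $[x_0,x_1]$. This fails on the right half of that interval. So first-price bids are stochastically higher than under $F_0$, and strictly so. Therefore $\Pi_{fp}>\Pi_0=\Pi_{ap}$. $\blacksquare$

\end{document}
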